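\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\ind}{\mathbb I}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Gb}{\mathbf G}
\newcommand{\Ib}{\mathbf I}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\zb}{\mathbf z}
\newcommand{\wb}{\mathbf w}
\newcommand{\bb}{\mathbf b}
\newcommand{\gb}{\mathbf g}
\newcommand{\thetab}{\boldsymbol\theta}
\newcommand{\mub}{\boldsymbol\mu}
\newcommand{\zetab}{\boldsymbol\zeta}
\newcommand{\Sigb}{\boldsymbol\Sigma}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
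\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{High-dimensional tests for spherical location without\\ rotational symmetry: a sharp dimension threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under rotational symmetry and a mild kurtosis condition, the Watson test for spherical location keeps its level however fast the dimension $p$ grows with the sample size $n$. We determine how much of this universality survives when the null hypothesis only specifies the axis of the mean. For levels $\alpha\le 1/(2e)$, a test that is uniformly valid under this null can have the limiting power of the Watson test, against regular rotationally symmetric local alternatives, if and only if $\lim p/(nv)^2$ is at most an explicit constant. Here $v$ is the mean squared distance from an observation to the null axis, and the constant is about $0.189$ at level $5\%$. For each larger finite limit, we find the smallest possible increase of the critical value. One test achieves all these bounds. We also show that exact isotropy of the tangent covariance matrix, with the kurtosis condition, restores universality, whereas approximate isotropy does not. For any fixed bound larger than one on the condition number, an example built on expander graphs forces every valid test to lose power once $p/n^2$ exceeds a constant that depends only on the level.
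\end{abstract}

\section{Introduction}

Many tests for a high-dimensional mean are based on the sum of the inner products between distinct observations; see, e.g., \cite{CQ} and \cite{WPL}. The assumptions used to calibrate such tests have gradually been weakened. The randomization test of \cite{WX} allows arbitrary covariance matrices, and the sample-splitting test of \cite{KR} controls its level uniformly, whatever the dimension. These results still assume that some higher-order moments are controlled by second-order ones.

This paper is about observations on the unit sphere $\mathcal S^{p-1}$ of $\R^p$, and the hypothesis that their location is a given unit vector $\thetab_0$. Ley, Paindaveine and Verdebout \cite{LPV} proved that the standardized Watson \cite{Wat} statistic is asymptotically normal under this hypothesis as $n$ and $p$ diverge, with no relation between the two. They called this property \emph{universal}. It requires a kurtosis condition and rotational symmetry about $\thetab_0$. The non-null behaviour of the Watson test, and its optimality under Fisher--von Mises--Langevin (FvML) distributions, were later obtained in \cite{PV}.

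Rotational symmetry is a strong assumption in high dimensions, and one would prefer a test that is valid as soon as the mean lies on the axis $\R\thetab_0$. Since the data are bounded, the impossibility theorem of Bahadur and Savage \cite{BS} does not exclude this. For bounded scalar data, validity under all distributions is in fact compatible with asymptotic efficiency \cite{RW}; see \cite{ZD} for recent work on nonnegative data. It is thus natural to ask whether some test is valid without symmetry and, universally, as powerful as the Watson test when symmetry holds.

We show that there is no such test, and we find the exact dimension at which power starts to be lost. Let $\alpha\le1/(2e)\approx0.18$, let $z_\beta$ be the upper $\beta$-quantile of the standard normal distribution, and let $v=1-\E[(\Xb'\thetab_0)^2]$. Against the regular local alternatives of Section~\ref{sec2}, the power of the Watson test can be retained if and only if
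\begin{equation}\label{thr}
\lim_{n\to\infty}\frac{p}{(nv)^2}\le 2\gamma_\alpha^2,
\qquad\text{where}\quad
\gamma_\alpha:=\min_{\alpha<\beta<1}\frac{z_\alpha-z_\beta}{\log^2(\beta/\alpha)} .
\end{equation}
Necessity follows from a contamination argument in the manner of \cite{BS}. The main work is to show that no other null distribution does more harm. When $p$ is of order $(nv)^2$, the relevant statistic need not be asymptotically standard normal under the null, even on samples that look perfectly regular. It can be biased by points that are absent from the sample, and also by absent \emph{pairs} of points. We bound the total bias in terms of the probability of these absences.

The effect of pairs is real, and it gives our second lower bound. Using expander graphs, we construct null distributions whose tangent covariance matrix is arbitrarily close to isotropic, but whose samples imitate a shifted, rotationally symmetric distribution. Hence not even a bound on the condition number restores universality, unless it imposes exact isotropy. We are not aware of earlier results of either kind.

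Section~\ref{sec2} describes the testing problem. Section~\ref{sec3} introduces the test and proves \eqref{thr}. Section~\ref{sec4} deals with isotropy, and Section~\ref{sec5} gives numerical values. The lemmas are proved in the Appendix.

\section{Mean axis and the Watson test}\label{sec2}

Let $\Xb_1,\ldots,\Xb_n$ be i.i.d.\ on $\mathcal S^{p-1}$, where $p=p_n\to\infty$, and put $d:=p-1$. Dependence on $n$ is often left implicit. The tangent components $\Yb_i:=(\Ib_p-\thetab_0\thetab_0')\Xb_i$ lie in the unit ball of $\thetab_0^\perp$, which we identify with $\R^d$. Write $u_i:=\|\Yb_i\|$ and
$$
\mub:=\E[\Yb_1],\qquad \Sigb:=\E[\Yb_1\Yb_1'],\qquad v:=\E[u_1^2],\qquad K_n:=\frac{\E[u_1^4]}{nv^2}.
$$
Our null hypothesis is the class $\cP_n$ of \emph{all} distributions on $\mathcal S^{p-1}$ with $\mub=\mathbf 0$. A sequence of possibly randomized tests $\phi_n$ is \emph{valid} on a class of distributions if the supremum of $\E[\phi_n]$ over this class is at most $\alpha+o(1)$. Throughout, $\alpha\in(0,1/(2e)]$ is fixed, $\bar\Phi$ and $\varphi$ are the standard normal survival function and density, and $M_\alpha:=\alpha/\varphi(z_\alpha)$.

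Let $\Gb$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\Yb_i'\Yb_j$, and let $R_1,\ldots,R_n$ be its row sums. With $\|\cdot\|$ and $\|\cdot\|_F$ the operator and Frobenius norms, set
$$
U:=\sum_{i\ne j}\Yb_i'\Yb_j,\qquad s:=\sqrt2\,\|\Gb\|_F,\qquad \Delta:=\|\Gb\|+\max_i|R_i|,\qquad \hat\tau:=\sqrt{2/d}\,\sum_{i=1}^nu_i^2 .
$$
The standardized Watson statistic is $\tilde W_n=U/\hat\tau$, and the Watson test rejects when $\tilde W_n>z_\alpha$. Theorem~3.1 of \cite{LPV} states that $\tilde W_n$ is asymptotically standard normal under rotational symmetry about $\thetab_0$, provided that $v>0$ and $K_n\to0$.

Power will be measured under distributions that are rotationally symmetric about some $\thetab_n$. Choose a unit vector $\wb\perp\thetab_0$ such that $\thetab_n$ is in the span of $\thetab_0$ and $\wb$, and let $\xi_i:=\Yb_i'\wb$, so that $\mub=\E[\xi_1]\wb$. Fix once and for all a positive sequence $\eps_n\to0$ such that $\eps_n^4\min(n,\sqrt d)\to\infty$. A sequence of such distributions, with $v>0$, is called \emph{local with shift} $\delta\in[0,\infty)$ if
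\begin{equation}\label{local}
\frac{n^2\|\mub\|^2}{\tau_0}\to\delta
\quad\text{and}\quad
K_n+\frac{\sqrt d\,\E[\xi_1^2]}{v}=o(\eps_n^4),
\qquad\text{where }\tau_0:=nv\sqrt{2/d}.
\end{equation}
It has \emph{index} $\gamma\in[0,\infty]$ if $1/\tau_0\to\gamma$, that is, if $p/(nv)^2\to2\gamma^2$. The second requirement in \eqref{local} is a regularity condition. It contains the kurtosis condition of \cite{LPV}, and it ensures that moving the axis does not change the asymptotic variance of $U$. Note that $\eps_n$ may decrease arbitrarily slowly.

\begin{lemma}\label{lemlocal}
(i) Under a local sequence with shift $\delta$, $U/\tau_0$ is asymptotically $\mathcal N(\delta,1)$, and $s/\tau_0-1$, $\hat\tau/\tau_0-1$ and $\Delta/\tau_0$ are $o_\PP(\eps_n)$.

(ii) Let $\Zb\sim\mathcal N(a_n\thetab_0+b_n\wb,\Ib_p)$, with $a_n\ge0$ arbitrary and $nb_n^2/\sqrt{2d}\to\delta$. Then the distributions of $\Zb/\|\Zb\|$ form a local sequence with shift $\delta$, and $v\sim d/(d+a_n^2)$.
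\end{lemma}

By (i), the Watson test has limiting power $\bar\Phi(z_\alpha-\delta)$, in agreement with \cite{PV}. By (ii), all shifts occur for any prescribed behaviour of $v\in(0,1]$.

\section{A sharp dimension threshold}\label{sec3}

For $\gamma\in[0,\infty)$, define
\begin{equation}\label{crit}
c_\alpha(\gamma):=\max_{0\le t<\log(1/\alpha)}\big\{z_{\alpha e^t}+\gamma t^2\big\},
\end{equation}
and let $t_\gamma$ be the smallest maximizer. The function $c_\alpha$ is continuous. For $\gamma\le\gamma_\alpha$, we have $c_\alpha(\gamma)=z_\alpha$ and $t_\gamma=0$. For $\gamma>\gamma_\alpha$, we have $c_\alpha(\gamma)>z_\alpha$ and $t_\gamma>0$. The proposed test, $\phi_n^*$, rejects when
$$
A_n:=\{\Delta<\eps_ns\}\ \text{ occurs}\qquad\text{and}\qquad U/s>c_\alpha(1/s).
$$
The event $A_n$ says that no eigenvalue and no row sum of $\Gb$ is influential. Related checks on the Gram matrix are used for robust Gaussian mean testing in \cite{CHLLN}. Our main result is the following.

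\begin{theorem}\label{main}
Let $\alpha\le1/(2e)$, and let $p_n\to\infty$ at any rate.
\begin{itemize}
\item[(i)] The test $\phi_n^*$ is valid on $\cP_n$.
\item[(ii)] Under any local sequence with shift $\delta$ and index $\gamma<\infty$, its power converges to $\bar\Phi(c_\alpha(\gamma)-\delta)$.
\item[(iii)] Under any local sequence with shift $\delta$ and index $\gamma\in(0,\infty]$, every test $\phi_n$ that is valid on $\cP_n$ satisfies $\limsup\E[\phi_n]\le\alpha\exp(\sqrt{\delta/\gamma})$.
\end{itemize}
\end{theorem}

If $\gamma\le\gamma_\alpha$, then $\phi_n^*$ has the limiting power of the Watson test at every shift. If $\gamma_\alpha<\gamma<\infty$, then the expressions in (ii) and (iii) coincide at $\delta=\gamma t_\gamma^2$. At this shift, every valid test is strictly less powerful than the Watson test, and no valid test has a power curve $\bar\Phi(c-\delta)$ with $c<c_\alpha(\gamma)$. If $\gamma=\infty$, then valid tests have limiting power at most $\alpha$ at every shift. This establishes the criterion \eqref{thr}.

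Part (iii) comes from a finite-sample inequality.

\begin{proposition}\label{contam}
For any test $\phi_n$ and any distribution $Q$ with tangent mean $\mub$,
$$
\E_Q[\phi_n]\le e^{n\|\mub\|}\sup_{P\in\cP_n}\E_P[\phi_n].
$$
\end{proposition}

\begin{proof}
Assume $\mub\ne\mathbf 0$. Add to $Q$ a mass $\|\mub\|$ at the point $-\mub/\|\mub\|$ and normalize. The resulting distribution $P$ belongs to $\cP_n$, and $Q^{\otimes n}\le(1+\|\mub\|)^nP^{\otimes n}$.
\end{proof}

Under this $P$, with $h=n\|\mub\|$, the added point is missed with probability about $e^{-h}$, and $U$ is then biased by about $h^2$. The next result describes what an arbitrary null distribution can do. Put $\tau:=\sqrt2\,n\|\Sigb\|_F$, so that $\E[s^2]=(1-1/n)\tau^2$.

\begin{proposition}\label{structure}
Consider, along a subsequence, distributions in $\cP_n$ with $\liminf\PP[A_n]>0$.

(a) If $\tau\to\infty$, then $U/s$ is asymptotically standard normal.

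(b) If $\tau$ is bounded, there are a further subsequence and real numbers $h,\lambda,\sigma\ge0$ and $m\le h^2+\lambda/2$ such that $(s-\sigma)\ind[A_n]=o_\PP(1)$ and, with $Z$ standard normal,
$$
\limsup\PP[A_n,\,U\ge x]\le e^{-h-\lambda}\,\PP[m+\sigma Z\ge x]\qquad\text{for all }x\in\R .
$$
If moreover $n\|\Sigb\|\to0$, then one may take $h=0$.
\end{proposition}

The proof needs some notation and two lemmas. Let $\nu$ be $n$ times the law of $\Yb_1$. Integrals are with respect to $\nu$ unless stated otherwise, $\|\cdot\|_2$ is the $L^2$ norm of a function or kernel, and $\|f\|$ is the norm of the kernel $f$ as an operator on $L^2(\nu)$. For a real symmetric kernel, Hoeffding's variance formula gives
\begin{equation}\label{hoef}
\E\Big[\sum_{i\ne j}f(\Yb_i,\Yb_j)\Big]=\frac{n-1}{n}\iint f,
\qquad
\Var\Big[\sum_{i\ne j}f(\Yb_i,\Yb_j)\Big]\le2\iint f^2+4\int\Big(\int f\Big)^2 .
\end{equation}
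The first lemma gives conditions under which pairs of observations behave as if they were independent. Limit theorems of this type go back to \cite{Hall} and \cite{JJ}.

\begin{lemma}\label{lemprod}
(i) Let $g=g_n$ be symmetric complex kernels with $|1+g|\le1$. If $\|g\|\to0$, $\|\int g\|_2\to0$, and $\|g\|_2$ and $\iint g$ are bounded, then
$$
\E\Big[\prod_{i<j}\{1+g(\Yb_i,\Yb_j)\}\Big]=\exp\Big(\frac12\iint g\Big)+o(1).
$$
(ii) Let $f=f_n$ be symmetric real kernels with $\int f\equiv0$ and $2\iint f^2\to1$. If $\|f\|$, $\int(\int f^2)^2$ and $\iint\min(f^2,f^4)$ tend to zero, then $\sum_{i\ne j}f(\Yb_i,\Yb_j)$ is asymptotically standard normal.
\end{lemma}

The second lemma limits the bias that absent pairs can create. Its proof uses test vectors of the kind found in the Alon--Boppana bound \cite{Nil}.

\begin{lemma}\label{lemneg}
For any finite measure $\nu$ on a Euclidean unit ball and any $\eta>0$,
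$$
-\iint\xb'\yb\;\ind[|\xb'\yb|>\eta]\le\Big(\frac14+4\eta\Big)\iint\ind[\xb'\yb<-\eta].
$$
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{structure}]
Let $k(\xb,\yb):=\xb'\yb$. Then $|k|\le1$, $\int k\equiv0$, $2\iint k^2=\tau^2$, and $\int k^2\le n\|\Sigb\|=\|k\|\le\tau$ pointwise.

(a) The kernel $f=k/\tau$ satisfies $\iint f^4\le\tau^{-2}$ and $\int(\int f^2)^2\le\tau^{-1}$. By \eqref{hoef}, $s/\tau\to1$ in probability. Suppose that $\|k\|/\tau$ stays away from zero along a subsequence, and let $\mathbf e$ be a leading unit eigenvector of $\Sigb$. The sum $\sum_i(\mathbf e'\Yb_i)^2$ has mean $\|k\|\to\infty$ and variance at most $\|k\|$, and it is at most $\|\Gb\|+1$. This forces $\PP[A_n]\to0$, a contradiction. Hence $\|f\|\to0$, and Lemma~\ref{lemprod}(ii) applies.

(b) Put $\eta:=\sqrt{\eps_n}$ and $A':=\{\Delta\le\eta\}$. Since $s=O_\PP(1)$, we have $\PP[A_n\setminus A']\to0$. We may therefore work with $A'$, and assume that $\PP[A']\ge c>0$. Say that $\xb$ and $\yb$ are \emph{linked}, $\xb\sim\yb$, if $|\xb'\yb|>\eta$. On $A'$, no two observations are linked.

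\emph{Step 1: heavy and light points.} Choose $C$ with $2e^{-C/3}<c$, and let $H_0:=\{\xb:\nu\{\yb:\yb\sim\xb\}>C\}$. Then $\nu(H_0)\le C$. Otherwise, with probability at least $1-2e^{-C/3}$, the first half of the sample would contain a point of $H_0$ and the second half a point linked to it. Define
$$
D(\xb):=\ind[\xb\notin H_0]\;\nu\{\yb\notin H_0:\yb\sim\xb\}\le C .
$$
By \eqref{hoef}, the number of linked ordered pairs of observations outside $H_0$ has mean at least $\frac12\int D$ and variance at most $(2+4C)\int D$. It vanishes on $A'$, so Chebyshev's inequality yields $\int D\le4(2+4C)/c$.

For $j\ge1$, let $H_j:=H_0\cup\{D>1/j\}$. Then $\nu(H_j)\le C'j$ for a constant $C'$. Pass to a subsequence along which $\int_{H_j}D\to I_j$ for every $j$. The numbers $I_j$ increase to a finite limit $I$. Choose $j_n\to\infty$ so slowly that $\int_{H_{j_n}}D\to I$ and $j_n^2\eta\to0$. Let $H:=H_{j_n}$, let $L$ be its complement, and put
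$$
\bb:=\int_L\yb=-\int_H\yb,\qquad \bb_j:=-\int_{H_j}\yb .
$$
Separating linked from unlinked pairs, we obtain for fixed $j$
\begin{equation}\label{cauchy}
\|\bb-\bb_j\|^2=\iint_{(H\setminus H_j)^2}k\le\eta\,\nu(H)^2+\int_{H\setminus H_j}D\to I-I_j .
\end{equation}
As $\|\bb_1\|\le C'$, the vector $\bb$ is bounded, and we may assume that $\|\bb\|\to h$. Since $\|\bb_j\|^2\le\nu(H_j)\,n\|\Sigb\|$, it follows from \eqref{cauchy} that $h=0$ if $n\|\Sigb\|\to0$.

\emph{Step 2: the norm $\ell:=\|\int_L\yb\yb'\|$ tends to zero.} Note that $\ell\le\tau$ is bounded. Let $\mathbf e$ be a leading unit eigenvector of this matrix and $f(\yb):=\mathbf e'\yb\,\ind[\yb\in L]$. Then $\int f^2=\ell$ and $\int f(\yb)\yb=\ell\mathbf e$. Write $f=f_0+f_1$, with $f_1:=f\,\ind[|f|>\eta^{1/4}]$. As $D\le1/j_n$ on $L$,
$$
\Big\|\int f_1(\yb)\yb\Big\|^2\le\eta\Big(\int|f_1|\Big)^2+\int f_1^2D\le\sqrt\eta\,\ell^2+\ell/j_n\to0 .
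$$
Thus $\mathbf a:=\int f_0(\yb)\yb$ has norm $\ell+o(1)$. By \eqref{hoef}, the quadratic form $\sum_{i\ne j}f_0(\Yb_i)f_0(\Yb_j)\Yb_i'\Yb_j$ has mean $\ell^2+o(1)$ and variance at most $\eta\tau^2+4\sqrt\eta\,\ell\|\mathbf a\|^2\to0$. On $A'$, it is at most $\eta\sum_if_0(\Yb_i)^2=o_\PP(1)$. Since $\PP[A']\ge c$, we get $\ell\to0$. In particular, $\int_Lk^2\le\ell$ is uniformly small.

\emph{Step 3: reduction to unlinked light pairs.} Let $\mathcal E$ be the set of linked pairs in $L^2$. Let $\bar k$ be equal to $k$ on $L^2\setminus\mathcal E$ and to zero elsewhere, and let $\bar U:=\sum_{i\ne j}\bar k(\Yb_i,\Yb_j)$. Along a further subsequence,
$$
\iint_{\mathcal E}1\to2\lambda,\qquad 2\iint\bar k^2\to\sigma^2,\qquad \iint\bar k=\|\bb\|^2-\iint_{\mathcal E}k\to m,
$$
all three sequences being bounded. Lemma~\ref{lemneg}, applied to the restriction of $\nu$ to $L$, gives $m\le h^2+\lambda/2$.

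The number $N_H$ of observations in $H$ is $O_\PP(j_n)$, so $\eta N_H=o_\PP(1)$. On $A'$,
$$
|U-\bar U|=\Big|2\sum_{i:\Yb_i\in H}R_i-\sum_{i,j:\Yb_i,\Yb_j\in H}G_{ij}\Big|\le3\eta N_H .
$$
Also, each row of $\Gb$ has norm at most $\eta$ on $A'$, so that $s^2$ differs from $2\sum_{i\ne j}\bar k^2(\Yb_i,\Yb_j)$ by at most $4\eta^2N_H$. By \eqref{hoef}, the latter sum has variance $O(\eta^2+\ell)$. Hence $(s-\sigma)\ind[A']=o_\PP(1)$.

\emph{Step 4: a set that the sample must avoid.} Fix $j$ and let $B:=\{\yb\in H_j:\yb'\bb<-j^{-2}\}$. Then
$$
\|\bb\|\big(\|\bb\|-\|\bb-\bb_j\|\big)\le\bb'\bb_j=-\int_{H_j}\yb'\bb\le\|\bb\|\,\nu(B)+C'/j .
$$
With \eqref{cauchy}, this gives
\begin{equation}\label{massB}
\liminf_{j\to\infty}\,\liminf_{n\to\infty}\,\nu(B)\ge h ,
\end{equation}
the case $h=0$ being trivial. Let $T_i:=\sum_{l\ne i}\Yb_i'\Yb_l\,\ind[\Yb_l\in L]$. On $A'$, we have $\max_i|T_i|\le\eta(1+N_H)=o_\PP(1)$. Given $\Yb_i=\yb\in B$, however, $T_i$ has mean less than $-j^{-2}/2$ and variance at most $\ell$. By Chebyshev's inequality and a union bound,
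$$
\PP[A',\ \Yb_i\in B\text{ for some }i]\le o(1)+16j^4\ell\,\nu(B)\to0 .
$$
Let $\Omega$ be the event that no observation lies in $B$ and no pair of observations lies in $\mathcal E$. We have shown that $\PP[A'\setminus\Omega]\to0$.

\emph{Step 5: the law of $\bar U$ on $\Omega$.} Fix $t\in\R$ and let $g:=e^{2{\rm i}t\bar k}-1-\ind_{\mathcal E}$. This kernel vanishes outside $L^2$, and $1+g$ vanishes on $\mathcal E$ and has modulus one elsewhere. On $L^2$, we have $g=2{\rm i}tk+r$, with $|r|\le2t^2k^2+(1+2|t|)\ind_{\mathcal E}$. The function $\rho:=\int_L|r|$ on $L$ satisfies $\sup\rho=O(\ell+1/j_n)$ and $\int_L\rho=O(1)$. Using Schur's test for the operator norm of $r$, we get
$$
\|g\|\le2|t|\ell+\sup\rho\to0,\qquad \Big\|\int g\Big\|_2\le2|t|\sqrt\ell\,\|\bb\|+\|\rho\|_2\to0 .
$$
Moreover, $\|g\|_2$ is bounded and, since $|\bar k|\le\eta$, we have $\frac12\iint g\to{\rm i}tm-t^2\sigma^2/2-\lambda$.

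The sample avoids $B$ with probability $e^{-\nu(B)}+o(1)$. Given this event, it is still i.i.d., and the restriction of $\nu$ to $L$ is multiplied by $1+O(1/n)$, because $B\cap L=\emptyset$. Lemma~\ref{lemprod}(i) therefore yields
$$
\E\big[e^{{\rm i}t\bar U}\ind[\Omega]\big]=e^{-\nu(B)-\lambda}\,e^{{\rm i}tm-t^2\sigma^2/2}+o(1).
$$
So $\PP[\Omega]=e^{-\nu(B)-\lambda}+o(1)$ and, given $\Omega$, $\bar U$ converges in law to $m+\sigma Z$. By Steps 3 and 4,
$$
\limsup\PP[A',\,U\ge x]\le\limsup e^{-\nu(B)-\lambda}\;\PP[m+\sigma Z\ge x-1/j].
$$
Letting $j\to\infty$ and using \eqref{massB} completes the proof.
\end{proof}

It remains to check that the critical value \eqref{crit}, which is designed for absent points, also covers absent pairs. This is where the restriction on $\alpha$ is used.

\begin{lemma}\label{lemcrit}
For $\gamma\ge0$ and $0\le t<\log(1/\alpha)$, we have $z_{\alpha e^t}\le z_\alpha-M_\alpha t$ and $c_\alpha(\gamma)\ge z_{\alpha e^t}+\gamma\max(t^2,t/2)$.
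\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
(i) Suppose that, along a subsequence of null distributions, the rejection probability has a limit larger than $\alpha$. Then $\liminf\PP[A_n]>0$, and we may assume that $\tau\to\infty$ or that $\tau$ is bounded. The first case contradicts Proposition~\ref{structure}(a), since $c_\alpha\ge z_\alpha$.

In the second case, apply Proposition~\ref{structure}(b), and put $t_0:=h+\lambda$ and $\Psi(t):=\max(t^2,t/2)$. Convexity of $h\mapsto h^2+(t_0-h)/2$ on $[0,t_0]$ gives $m\le\Psi(t_0)$. Rejection implies $U\ge0$, so the limit is at most $e^{-t_0}$, whence $t_0<\log(1/\alpha)$. Take $t\in(t_0,\log(1/\alpha))$. By Lemma~\ref{lemcrit}, rejection implies $U>sz_{\alpha e^t}+\Psi(t)$. Up to an event of vanishing probability, it then implies
$$
U\ge\sigma z_{\alpha e^t}+m+\tfrac12\{\Psi(t)-m\},
$$
where the last term is positive. The limit is thus at most $e^{-t_0}\alpha e^t$, also when $\sigma=0$. Letting $t\downarrow t_0$ gives a contradiction.

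(ii) By Lemma~\ref{lemlocal}, $\PP[A_n]\to1$, $1/s\to\gamma$ in probability, and $U/s$ is asymptotically $\mathcal N(\delta,1)$.

(iii) We have $n\|\mub\|\to\sqrt{\delta/\gamma}$, and Proposition~\ref{contam} applies.
\end{proof}

The event $A_n$ may fail under very distant alternatives. This is remedied by rejecting also when $U>(1+s)/\eps_n$. That event has vanishing probability under local sequences. The same holds uniformly on $\cP_n$, because $\E[U^2]\le\tau^2$ there and $s/\tau\to1$ whenever $\tau\to\infty$. Theorem~\ref{main} is thus unaffected. Since \eqref{hoef} gives $\Var[U]\le\tau^2+4\tau n^2\|\mub\|^2$, the modified test is consistent against all sequences, symmetric or not, with $\eps_nn^2\|\mub\|^2/(1+\tau)\to\infty$.

Under FvML distributions, $\phi_n^*$ is asymptotically maximin on a whole range of shifts. The likelihood expansion below is a variant of the one in \cite{PV}.

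\begin{theorem}\label{fvml}
Assume that the FvML distributions with locations $\thetab_n$ and concentrations $\kappa_n$ form a local sequence with index $\gamma<\infty$ and shift $\delta>0$, where $\delta\ge\gamma t_\gamma^2$. Then every test that is valid on $\cP_n$ satisfies
$$
\limsup_{n\to\infty}\ \inf_{\thetab:\,\thetab'\thetab_0=\thetab_n'\thetab_0}\E_{\thetab,\kappa_n}[\phi_n]\le\bar\Phi(c_\alpha(\gamma)-\delta),
$$
and $\phi_n^*$ attains this bound.
\end{theorem}

\begin{proof}
Write $\Yb_1=u_1\Sb_1$. Let $Q_{\omega,\wb}$ be the distribution under which $\Xb_1'\thetab_0$ has the same law as under the given FvML distribution and, conditionally on $\Xb_1'\thetab_0$, the sign $\Sb_1$ has density $\exp(\omega u_1\Sb_1'\wb)/\mathcal I(\omega u_1)$ with respect to the uniform law on $\mathcal S^{d-1}$. Here $\mathcal I$ is the normalizing function. For $\omega=\omega_n:=\kappa_n\{1-(\thetab_n'\thetab_0)^2\}^{1/2}$, these are the distributions in the infimum. For $\omega=0$, we get a local sequence $Q_0\in\cP_n$ with shift zero. Integration by parts in $\Sb_1'\wb$ gives, under $Q_{\omega,\wb}$,
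\begin{equation}\label{ibp}
(d-1)\|\mub\|=\omega\,(v-\E[\xi_1^2]).
\end{equation}
So \eqref{local} entails $nv\omega_n^2\sim\sqrt2\,\delta d^{3/2}$.

We have $\mathcal I(x)=\prod_l(1+x^2/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function $J_{d/2-1}$. Rayleigh's formulae for $\sum_lj_l^{-2r}$, $r=1,2,3$ (\cite{Bes}, Section~15.51) then give, uniformly in $x$,
$$
\log\mathcal I(x)=\frac{x^2}{2d}-\frac{x^4}{4d^2(d+2)}+O\Big(\frac{x^6}{d^5}\Big).
$$
For $\delta'\in[0,\delta]$, take $\omega=\omega_n\sqrt{\delta'/\delta}$ and average $Q_{\omega,\wb}^{\otimes n}$ over a uniform $\wb$. Under $Q_0$, both $\sum_iu_i^2$ and $\|\sum_i\Yb_i\|^2$ equal $nv(1+o_\PP(1))$, and $\sum_iu_i^4=o_\PP(n^2v^2)$. The log-likelihood ratio of the mixture with respect to $Q_0^{\otimes n}$ is therefore
$$
\log\mathcal I\Big(\omega\Big\|\sum_i\Yb_i\Big\|\Big)-\sum_i\log\mathcal I(\omega u_i)=\delta'\,\frac U{\tau_0}-\frac{\delta'^2}2+o_\PP(1).
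$$
Hence the mixtures converge, as experiments, to the family $\mathcal N(\delta',1)$. Along a subsequence, the power of $\phi_n$ converges to that of a test in this family (\cite{vdV}, Theorem~15.1).

At $\delta'=\gamma t_\gamma^2$, \eqref{ibp} gives $\limsup n\|\mub\|\le t_\gamma$. By Proposition~\ref{contam}, the limiting test has power at most $\alpha e^{t_\gamma}$ at this $\delta'$. By the Neyman--Pearson lemma, its power at $\delta\ge\delta'$ is at most $\bar\Phi(z_{\alpha e^{t_\gamma}}+\delta'-\delta)=\bar\Phi(c_\alpha(\gamma)-\delta)$. Attainment follows from Theorem~\ref{main}(ii) and the invariance of $\phi_n^*$ under rotations about $\thetab_0$.
\end{proof}

\section{Nearly isotropic covariance matrices}\label{sec4}

The point added in Proposition~\ref{contam} creates a spike in $\Sigb$. For fixed $p$, the Watson test only needs $\Sigb$ to be proportional to $\Ib_d$. One may thus hope to recover universality by restricting the spectrum of $\Sigb$. For fixed $\varrho\ge1$, let $\cP_n(\varrho)$ consist of the distributions in $\cP_n$ such that
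$$
v>0,\qquad K_n\le\eps_n,\qquad \lambda_{\max}(\Sigb)\le\varrho\,\lambda_{\min}(\Sigb).
$$

\begin{theorem}\label{iso}
Let $\alpha\le1/(2e)$ and $p_n\to\infty$.
\begin{itemize}
\item[(i)] Some test is valid on $\cP_n(1)$ and has limiting power $\bar\Phi(z_\alpha-\delta)$ under every local sequence.
\item[(ii)] Some test is valid on $\cP_n(\varrho)$ for each fixed $\varrho$ and has this limiting power under every local sequence with $\lim p/(nv)^2\le8M_\alpha^2$.
\item[(iii)] Let $\varrho>1$ and $\lim p/n^2\in(128M_\alpha^2,\infty]$. For every test that is valid on $\cP_n(\varrho)$, there is a local sequence with $v\to1$ and some shift $\delta>0$ under which $\limsup\E[\phi_n]<\bar\Phi(z_\alpha-\delta)$.
\end{itemize}
\end{theorem}

The constants do not depend on $\varrho$, so there is a discontinuity at $\varrho=1$. Part (iii) uses simple $D$-regular graphs on $N$ vertices whose adjacency eigenvalues, other than the trivial one, lie in $[-\Lambda,\Lambda]$. For large even $N$, such graphs exist with $D$ fixed and any $\Lambda>2\sqrt{D-1}$ \cite{Fri}. They also exist for $3\le D\le N/2$ with $\Lambda=C_0\sqrt D$, where $C_0$ is an absolute constant \cite{CGJ,TY}. The matrix $\mathbf C$ below is the one behind the Hoffman--Lov\'asz bound on independent sets \cite{Lov}.

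\begin{proof}
(i) Reject when $A_n$ occurs, $s\ge(1-\eps_n)\hat\tau$ and $\tilde W_n>z_\alpha$. The power statement follows from Lemma~\ref{lemlocal}. Consider null distributions in $\cP_n(1)$ along which the rejection probability stays away from zero. Here $\tau=\tau_0$ and $\hat\tau/\tau\to1$ in probability. The kernel $f(\xb,\yb)=\xb'\yb/\tau$ satisfies $2\iint f^2=1$, $\|f\|=(2d)^{-1/2}$ and $\int(\int f^2)^2=K_n/4$.

Let $\bar f:=f\,\ind[|f|\le\sqrt{\eps_n}]$. As $s/\tau=O_\PP(1)$, rejection implies, up to an event of vanishing probability, that $2\sum_{i\ne j}\bar f^2(\Yb_i,\Yb_j)=s^2/\tau^2\ge1-o_\PP(1)$. By \eqref{hoef}, the left-hand side is $2\iint\bar f^2+o_\PP(1)$. Hence $\iint(f^2-\bar f^2)\to0$, and so $\iint\min(f^2,f^4)\to0$. By Lemma~\ref{lemprod}(ii), $\tilde W_n$ is asymptotically standard normal, which proves validity.

(ii) In $\phi_n^*$, replace $c_\alpha(\gamma)$ by $\max_t\{z_{\alpha e^t}+\gamma t/2\}$. By Lemma~\ref{lemcrit}, this equals $z_\alpha$ for $\gamma\le2M_\alpha$. On $\cP_n(\varrho)$, we have $n\|\Sigb\|\le\varrho\tau/\sqrt{2d}$, so that $h=0$ in Proposition~\ref{structure}(b). The proof of Theorem~\ref{main}(i)--(ii) then applies with $\Psi(t)=t/2$.

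(iii) \emph{Choice of the graph.} Fix a small $\lambda>0$. Take a graph as above with $N\sim n^2(D+1)/(2\lambda)$, and put $\beta:=(D/\Lambda-1)/N$. We can arrange that
\begin{equation}\label{param}
d/N\to c_1\lambda\qquad\text{and}\qquad n\beta\sqrt{d/2}\to\delta:=c_2\lambda,
\end{equation}
where $c_1>0$ and $c_2>M_\alpha$ do not depend on $\lambda$. Indeed, if $d/n^2\to q<\infty$, take $D=15$ and $\Lambda=15/2>2\sqrt{14}$. This gives $c_1=q/8$ and $c_2=\sqrt{q/128}$. If $d/n^2\to\infty$, take $D\sim ad/n^2$ and $\Lambda=C_0\sqrt D$. This gives $c_1=2/a$ and $c_2=\sqrt{2/a}/C_0$, and a small constant $a$ will do. In both cases, $N\asymp d$ and $n=O(\sqrt d)$.

\emph{A random distribution.} Let $\mathbf A$ be the adjacency matrix and
$$
\mathbf C:=\Ib_N-\mathbf A/\Lambda+\beta\,\mathbf 1\mathbf 1' .
$$
Then $\mathbf C\mathbf 1=\mathbf 0$, and the spectrum of $\mathbf C$ lies in $[0,2]$. Let $\gb_1,\ldots,\gb_N$ be jointly Gaussian centred vectors in $\thetab_0^\perp$ with $\E[\gb_l\gb_{l'}']=C_{ll'}\Ib_d$. They satisfy $\sum_l\gb_l=\mathbf 0$. Fix any $a_n\ge0$ with $a_n=o(\sqrt d)$. Given the $\gb_l$, let $Q_\gb$ be the law of
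$$
\frac{Z\thetab_0+\gb_V}{\|Z\thetab_0+\gb_V\|},
$$
where $Z\sim\mathcal N(a_n,1)$ and the uniform vertex $V$ are independent. With $F_r(x):=\E[(Z^2+x)^{-r/2}]$, its tangent moments are
$$
\mub_\gb=\frac1N\sum_lF_1(\|\gb_l\|^2)\,\gb_l,\qquad \Sigb_\gb=\frac1N\sum_lF_2(\|\gb_l\|^2)\,\gb_l\gb_l' .
$$

\emph{The distribution is nearly isotropic.} A union bound gives $\max_l|\,\|\gb_l\|^2/d-1|=o_\PP(1)$, hence $\max_l|dF_2(\|\gb_l\|^2)-1|=o_\PP(1)$. For a unit vector $\xb$, the sum $\sum_l(\xb'\gb_l)^2$ is a combination of $N$ independent $\chi^2_1$ variables, with weights in $[0,2]$ adding up to $N(1+\beta)$. Take $\lambda$ so small that $d\le N$ eventually. Bernstein's inequality on a $1/4$-net of at most $9^d$ points then shows that, with probability tending to one,
$$
\Big\|\frac1N\sum_l\gb_l\gb_l'-\Ib_d\Big\|\le C_1\sqrt{d/N},
$$
for an absolute constant $C_1$. Thus $\|d\Sigb_\gb-\Ib_d\|\le C_1\sqrt{c_1\lambda}+o_\PP(1)$.

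\emph{The distribution is nearly centred.} Since $\sum_l\gb_l=\mathbf 0$, we have $\mub_\gb=N^{-1}\sum_l\psi(\gb_l)$, with the odd function $\psi(\gb):=\{F_1(\|\gb\|^2)-F_1(d)\}\gb$. The inequality $|F_1(x)-F_1(d)|\le|x^{-1/2}-d^{-1/2}|$ gives
$$
\E\|\psi(\gb_1)\|^2\le\E[(1-\|\gb_1\|^2/d)^2]=O(1/d).
$$
Let $\mathbf R:=\mathbf C/(1+\beta)$, a correlation matrix. Expanding $\psi$ in Hermite polynomials yields $\E[\psi(\gb_l)'\psi(\gb_{l'})]=\sum_{r\ge1}w_rR_{ll'}^r$, where the $w_r\ge0$ add up to $\E\|\psi(\gb_1)\|^2$. By Schur's inequality, the entrywise powers of $\mathbf R$ have norm at most $\|\mathbf R\|\le2$. Therefore $\E\|\mub_\gb\|^2=O(1/(Nd))=O(d^{-2})$.

Add to $Q_\gb$ a mass $d^{1/4}\|\mub_\gb\|$ at a point with tangent component $-d^{-1/4}\mub_\gb/\|\mub_\gb\|$, and normalize. The resulting distribution $P_\gb$ belongs to $\cP_n$. The added mass is $O_\PP(d^{-3/4})=o_\PP(1/n)$, and it changes $\Sigb_\gb$ by $o_\PP(1/d)$ in norm. For small $\lambda$, with probability tending to one, $P_\gb$ thus has condition number at most $\varrho$ and $v\ge1/2$, hence $K_n\le4/n$. So $P_\gb\in\cP_n(\varrho)$ with probability tending to one. Since $P_\gb^{\otimes n}$ and $Q_\gb^{\otimes n}$ are at total variation distance $o_\PP(1)$, validity gives
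\begin{equation}\label{avg}
\E\big[\E_{Q_\gb}[\phi_n]\big]\le\alpha+o(1).
\end{equation}

\emph{Its samples imitate a shift.} With probability at least $1-\binom n2(D+1)/N\to1-\lambda$, the sampled vertices $V_1,\ldots,V_n$ are distinct and pairwise non-adjacent. The corresponding submatrix of $\mathbf C$ is then $\Ib_n+\beta\mathbf 1\mathbf 1'$. So, given such vertices, $(\gb_{V_i})_{i\le n}$ has exactly the law of $(\zetab_i+\sqrt\beta\,\zetab_0)_{i\le n}$, with $\zetab_0,\ldots,\zetab_n$ independent standard normal vectors in $\thetab_0^\perp$. Given $\zetab_0$, the observations then form a sample from the distribution in Lemma~\ref{lemlocal}(ii), with $b_n\wb=\sqrt\beta\,\zetab_0$.

By \eqref{avg}, the power under this distribution, averaged over $\zetab_0$, is at most $\alpha/(1-\lambda)+o(1)$. As $\|\zetab_0\|^2/d\to1$ in probability, the same bound holds for some deterministic values of $\zetab_0$ with $\|\zetab_0\|^2/d\to1$. By \eqref{param}, these define a local sequence with shift $c_2\lambda$ and $v\to1$. Finally,
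$$
\bar\Phi(z_\alpha-c_2\lambda)-\frac{\alpha}{1-\lambda}=\varphi(z_\alpha)(c_2-M_\alpha)\lambda+O(\lambda^2)
$$
is positive for small $\lambda$.
\end{proof}

\section{Numerical values}\label{sec5}

The table evaluates the constants of Theorems~\ref{main} and~\ref{iso}. When $v\to1$, they are thresholds for $\lim p/n^2$.

\begin{center}
\begin{tabular}{lccc}
\hline
 & $\alpha=0.01$ & $\alpha=0.05$ & $\alpha=0.10$\\
\hline
All null distributions, exact threshold $2\gamma_\alpha^2$ & 0.046 & 0.189 & 0.453\\
Nearly isotropic, no loss up to $8M_\alpha^2$ & 1.13 & 1.88 & 2.60\\
Nearly isotropic, loss beyond $128M_\alpha^2$ & 18.0 & 30.1 & 41.6\\
\hline
\end{tabular}
\end{center}

The loss grows quickly past the exact threshold. For $\alpha=0.05$, $p\sim n^2$ and $v\to1$, the critical value \eqref{crit} is about $4.64$ instead of $1.64$. At the shift where the Watson test has limiting power $1/2$, no test that is valid on $\cP_n$ has limiting power above $0.23$.

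All these statements are asymptotic, and we have not studied the choice of $\eps_n$ in finite samples. Two questions are left open. The threshold under approximate isotropy is located only within a factor $16$. For $\gamma>\gamma_\alpha$, the maximin power is not determined at the shifts $0<\delta<\gamma t_\gamma^2$.

\appendix
\section*{Appendix: proofs of Lemmas~\ref{lemlocal} and~\ref{lemprod}--\ref{lemcrit}}

\begin{proof}[Proof of Lemma~\ref{lemlocal}]
(i) The ratio $\hat\tau/\tau_0$ has mean one and variance at most $K_n$. Write $\Yb_i=\xi_i\wb+\Yb_i^\perp$ and, accordingly, $\Gb=\Gb^\xi+\Gb^\perp$. By \eqref{local},
$$
\sum_i\xi_i^2=o_\PP(\eps_n^4\tau_0),\qquad \sum_i\xi_i=n\E[\xi_1]+o_\PP(\sqrt{\tau_0})=O_\PP(\sqrt{\tau_0}).
$$
So the Frobenius norm and the largest absolute row sum of $\Gb^\xi$ are $o_\PP(\eps_n\tau_0)$, and its entries add up to $\delta\tau_0+o_\PP(\tau_0)$.

The vectors $\Yb_i^\perp$ are spherically symmetric in dimension $d-1$, with $\E\|\Yb_1^\perp\|^2=v(1+o(\eps_n^4))$. The inner product of two independent uniform unit vectors in this dimension has second moment $1/(d-1)$ and fourth moment $3/(d^2-1)$. The off-diagonal entries $f_{ij}$ of $\Gb^\perp/\tau_0$ therefore satisfy $2n^2\E[f_{12}^2]=1+o(\eps_n^4)$ and
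$$
n^2\E[f_{12}^4]=O(K_n^2),\qquad n^3\E[f_{12}^2f_{13}^2]=O(K_n),\qquad n^4\E[f_{12}f_{23}f_{34}f_{41}]=O(1/d).
$$
Hence $\E[{\rm tr}\{(\Gb^\perp/\tau_0)^4\}]$, $\sum_i\E[(\sum_{j\ne i}f_{ij})^4]$ and $\Var[\sum_{i\ne j}f_{ij}^2]$ are all $o(\eps_n^4)$. This proves the claims on $\Delta$ and $s$. The corresponding kernel has operator norm $O(d^{-1/2})$, so Lemma~\ref{lemprod}(ii) shows that $\sum_{i\ne j}f_{ij}$ is asymptotically standard normal.

(ii) Let $\mathbf m:=\E[\Zb]$, and let $T_q$ be chi-square with $q$ degrees of freedom and non-centrality $\|\mathbf m\|^2$. We use the classical identities
$$
\E[\Zb f(\|\Zb\|^2)]=\mathbf m\,\E[f(T_{p+2})],\qquad
\E[\Zb\Zb'f(\|\Zb\|^2)]=\Ib_p\,\E[f(T_{p+2})]+\mathbf m\mathbf m'\,\E[f(T_{p+4})].
$$
For fixed $r>0$, the Poisson mixture representation of $T_q$ gives $\E[T_q^{-r}]\sim(q+\|\mathbf m\|^2)^{-r}$ as $q\to\infty$, uniformly in $\mathbf m$. Since $b_n^2=O(\sqrt d/n)$, we obtain $v\sim d/(d+a_n^2)$, $\|\mub\|^2=(1+o(1))b_n^2v/d$ and $\E[\xi_1^2]\sim(1+b_n^2)v/d$. The Cauchy--Schwarz inequality gives $\E[u_1^4]=O(v^2)$. The first quantity in \eqref{local} thus tends to $\delta$, and the second is $O(n^{-1}+d^{-1/2})=o(\eps_n^4)$.
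\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemprod}]
(i) We use that $|z^l-w^l-lw^{l-1}(z-w)|\le l^2|z-w|^2/2$ for $|z|,|w|\le1$. Put $a:=\int g$, $q:=1+a/n$ and $q_0:=1+n^{-2}\iint g$. Then $|q|\le1$, $|q_0|\le1$ and $\int q=nq_0$. For $l\le n$, let
$$
\Pi_l:=\prod_{i<j\le l}\{1+g(\Yb_i,\Yb_j)\},\qquad J_l:=\int\prod_{i\le l}\{1+g(\Yb_i,\yb)\}\,d\nu(\yb).
$$
Conditioning on $\Yb_1,\ldots,\Yb_l$ gives $\E[\Pi_{l+1}]=\E[\Pi_lJ_l]/n$. As $|\Pi_l|\le1$, we have $|\E[\Pi_{l+1}]-q_0^l\E[\Pi_l]|\le\E|J_l-nq_0^l|/n$. Telescoping,
$$
\big|\E[\Pi_n]-q_0^{n(n-1)/2}\big|\le\max_{l<n}\E|J_l-nq_0^l| .
$$
It suffices to show that the right-hand side tends to zero. First, $\E[J_l]=\int q^l$, so that $|\E[J_l]-nq_0^l|\le\frac12n^2\int|q-q_0|^2\le\frac12\|a\|_2^2$.

Next, let $\tilde g(\xb,\yb):=g(\xb,\yb)-a(\yb)/n$. As an operator, $\tilde g$ is $g$ followed by an orthogonal projection. So the kernel $c(\yb,\zb):=\int\tilde g(\xb,\yb)\overline{\tilde g(\xb,\zb)}\,d\nu(\xb)$ satisfies $\|c\|_2\le\|g\|\,\|g\|_2\to0$. Now
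$$
\Var[J_l]=\iint\Big[\Big\{q(\yb)\overline{q(\zb)}+\frac{c(\yb,\zb)}n\Big\}^l-\big\{q(\yb)\overline{q(\zb)}\big\}^l\Big]
\le\Big\|\int\tilde g(\cdot,\yb)q^{l-1}(\yb)\,d\nu(\yb)\Big\|_2^2+\frac12\|c\|_2^2 .
$$
Since $|q^{l-1}-1|\le|a|$, the first norm is at most $(1+\|g\|)\|a\|_2\to0$. This proves (i).

(ii) Take $g=e^{2{\rm i}tf}-1=2{\rm i}tf+r$, where $|r|\le\min(2t^2f^2,4|tf|)$. Then $\|g\|\le2|t|\|f\|+\|r\|_2\to0$, $\|\int g\|_2\le2t^2\|\int f^2\|_2\to0$, and $\|g\|_2$ is bounded. Also, $\iint g=-2t^2\iint f^2+O(\iint\min(f^2,|f|^3))$, and the last term vanishes in the limit by the Cauchy--Schwarz inequality. By (i), the characteristic function of the sum converges to $e^{-t^2/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemneg}]
Let $k_\pm(\xb,\yb):=|\xb'\yb|\,\ind[\pm\xb'\yb>\eta]$ and $D(\xb):=\nu\{\yb:\xb'\yb<-\eta\}$. The pairs with $\xb'\yb<-\eta$ and $D(\xb)D(\yb)=0$ form a null set, which we ignore. Define
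$$
w(\xb,\yb):=\ind[\xb'\yb<-\eta]\,\min\big\{D(\yb)^{-1/2},\,2D(\xb)^{-1/2}\big\},
$$
and expand the square in
$$
0\le\int\Big\|\frac12\sqrt{D(\xb)}\;\xb+\int w(\xb,\yb)\,\yb\,d\nu(\yb)\Big\|^2d\nu(\xb).
$$
The first squared term contributes at most $\frac14\int D$.

With $\rho:=\{D(\xb)/D(\yb)\}^{1/2}$, the cross term is $-\iint k_-\min(\rho,2)$. Since $k_-$ is symmetric and $\min(\rho,2)+\min(1/\rho,2)\ge2$, it is at most $-\iint k_-$.

For the last term, use $\yb'\zb\le k_+(\yb,\zb)+\eta$. We have $\int w(\xb,\yb)^2d\nu(\xb)\le1$, hence $\int w(\xb,\yb)w(\xb,\zb)\,d\nu(\xb)\le1$. We also have $\int w(\xb,\yb)\,d\nu(\yb)\le2\sqrt{D(\xb)}$. The last term is thus at most $\iint k_++4\eta\int D$.

Altogether, $\iint k_--\iint k_+\le(\frac14+4\eta)\int D$, as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemcrit}]
As $\log\bar\Phi$ is concave and decreasing, $t\mapsto z_{\alpha e^t}$ is concave. Its slope at zero is $-M_\alpha$, which gives the first claim. For the second, only $t\le1/2$ needs attention, and then
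$$
z_{\alpha e^t}+\gamma t/2\le z_\alpha+\max(\gamma-2M_\alpha,0)/4 .
$$
This settles the case $\gamma\le2M_\alpha$. Otherwise, let $T:=\log\{1/(2\alpha)\}\ge1$. The function
$$
\frac{x\bar\Phi(x)}{\varphi(x)}=\int_0^\infty e^{-y-y^2/(2x^2)}\,dy
$$
increases on $(0,\infty)$, so that $T=\int_0^{z_\alpha}\{\varphi(x)/\bar\Phi(x)\}\,dx\ge z_\alpha/(2M_\alpha)$. Taking $t=T$ in \eqref{crit} gives $c_\alpha(\gamma)\ge\gamma T^2\ge\gamma T\ge z_\alpha+\gamma-2M_\alpha$, which is enough.
\end{proof}

\end{document}
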